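\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{The sharp cost of unknown strong convexity\\
for stationary forward-backward methods}
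\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $f+h$, where $f$ is $\mu$-strongly
convex with an $L$-Lipschitz gradient and $h$ is $\rho$-strongly convex.
Brice\~no-Arias proved that FISTA with a constant inertial parameter
converges at the rate $1-\sqrt{q}$, where $q=(\mu+\rho)/(L+\rho)$, if
this parameter is tuned to $\rho$. We determine how far the knowledge of
$\rho$ can be dispensed with. We study stationary methods, that is,
recurrences with constant scalar coefficients and arbitrary finite memory
which evaluate one gradient and $m$ proximity operators per iteration.
Their coefficients may depend on $L$ and $\mu>0$, but not on $\rho$.
For $\kappa=L/\mu\ge4$, we prove that the smallest $K$ for which such a
method has the rate $1-\sqrt{q}/K$ for every $\rho\ge0$ equals
$(\kappa/\log^2\kappa)^{1/(8m)}$, up to absolute constants. The lower
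bound holds already for quadratic functions of one variable. The upper
bound holds in Hilbert spaces and is attained by damping the inertia
through the proximity operator of $h$. If the unknown strong convexity
belongs to $f$, the exponent is at least $1/8$ for every $m$. Hence, for
$m\ge2$, the invariance under transfers of strong convexity between $f$
and $h$ does not extend to unknown moduli.
\end{abstract}

\section{Introduction}
In this paper we determine what a splitting method with constant
parameters must lose when it is not given the strong convexity modulus
of the non-smooth term in
\begin{equation}
\label{e:base}
\min_{x\in\HH}F(x):=f(x)+h(x).
\end{equation}
Here $\HH$ is a real Hilbert space, $f$ is $\mu$-strongly convex with an
$L$-Lipschitz gradient, and $h$ is proper, lower semicontinuous, and
$\rho$-strongly convex. We assume that $\mu>0$ and $\rho\ge0$, and we set
\begin{equation}
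\label{e:defq}
\kappa=\frac{L}{\mu}\quad\text{and}\quad q=\frac{\mu+\rho}{L+\rho}.
\end{equation}

The two standard methods for \eqref{e:base} are forward-backward
splitting,
\begin{equation}
\label{e:FBS}\tag{FBS}
(\forall k\in\NN)\quad x_{k+1}=\prox_{\gamma h}(x_k-\gamma\nabla f(x_k)),
\end{equation}
and its inertial version \cite{BT}, which with constant parameters reads
\begin{equation}
\label{e:fista}\tag{FISTA}
(\forall k\in\NN)\quad
\begin{cases}
x_{k+1}=\prox_{h/L}(y_k-\nabla f(y_k)/L)\\
y_{k+1}=x_{k+1}+\alpha(x_{k+1}-x_k).
\end{cases}
\end{equation}
For $\alpha=(1-\sqrt q)/(1+\sqrt q)$, Brice\~no-Arias \cite{BA} finds an
autonomous Lyapunov function for \eqref{e:fista} which decreases at the
rate $1-\sqrt q$. The same rate is obtained with variable inertia in
\cite{CP}. It is also shown in \cite{BA} that nothing changes when strong
convexity is transferred between $f$ and $h$.

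This choice of $\alpha$ requires $\rho$. Two methods which do not are
compared in \cite{BA}: \eqref{e:FBS} with $\gamma=2/(L+\mu)$, and VFISTA
\cite{Beck}, which is \eqref{e:fista} tuned as if $\rho$ were zero.
Neither guarantee dominates the other, since VFISTA is better for small
$\rho$ and \eqref{e:FBS} is better for large $\rho$. This raises the
question of how close a single method with constant parameters can come
to the rate $1-\sqrt q$ for all values of $\rho$ at once. The question
matters even if $h$ is explicit: for a ball constraint, the role of
$\rho$ is played by the unknown Lagrange multiplier.

Recent work on sharp rates assumes that the moduli are known. The
exponent in \cite{BA,CP} is improved by a factor $\sqrt2$ in \cite{Ush},
the optimal rate $(1-\sqrt q)^2$ for the squared distance is reached in
\cite{UTDT}, and the exact rate of Nesterov's method for $h=0$ is found
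in \cite{PS}. Upper bounds for \eqref{e:fista} with an arbitrary
$\alpha\in\left]0,1\right[$ are given in \cite{LW}. Unknown moduli are
usually handled by adaptive or scheduled restarts \cite{Aujol,FQ,Nes13},
which abandon constant parameters. The closest lower bound that we know
is due to Arjevani and Shamir \cite{AS}, who show, for $h=0$, that a
stationary method which only knows $L$ is not accelerated. Their result
involves no proximity operator, and it does not determine the optimal
loss when a lower estimate of the modulus is available.

We answer the question for stationary methods, in the spirit of
\cite{ASS,LRP}, which evaluate one gradient and $m$ proximity operators
per iteration and have arbitrary finite memory. The \emph{slowdown} of a
method is the smallest $K\ge 1$ such that the squared distance to the
solution has asymptotic rate at most $1-\sqrt q/K$ for every $\rho\ge0$.
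Let $K_m(\kappa)$ be the infimum of the slowdown over the methods whose
coefficients do not depend on $\rho$. We prove that there are absolute
constants $c>0$ and $C>0$ such that, for every $m\ge1$ and $\kappa\ge4$,
\begin{equation}
\label{e:main}
c\left(\frac{\kappa}{\log^2\kappa}\right)^{\frac1{8m}}\le K_m(\kappa)\le
C\left(\frac{\kappa}{\log^2\kappa}\right)^{\frac1{8m}}.
\end{equation}
In particular, with the evaluations of one iteration of \eqref{e:fista},
the optimal exponent is $1/8$. By comparison, the exponent is at least
$1/2$ for \eqref{e:FBS}, $1/4$ for VFISTA, and $1/6$ for \eqref{e:fista}
with any $\alpha\in[0,1]$. A bounded slowdown is possible exactly when
$m$ is at least of order $\log\kappa$. The lower bound concerns
stationary methods only, and it says nothing about restarts or
time-varying coefficients.

Our proofs use several earlier ideas. Encoding a rate by the values
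which a transfer function omits is the gain margin argument of robust
control, applied to optimization in \cite{UPS}. Comparing a polynomial at
$x$ and at $-x$, and spacing parameters geometrically, go back to
Newman's approximation of $|x|$ \cite{New}. Our length-area estimate is a
form of Gonchar's argument for Zolotarev's problem \cite{Gon}. The main
step of our algorithm is of Auslender--Teboulle type \cite{AT}, and its
damping is related to Hessian-driven damping \cite{AABR}.

After fixing notation in Section~\ref{sec:notation}, we prove the lower
bound in Section~\ref{sec:main} and construct matching algorithms in
Section~\ref{sec:sharp}. Section~\ref{sec:transfer} treats unknown strong
convexity in $f$, and Section~\ref{sec:ex} treats the ball constraint.

\section{Notation}
\label{sec:notation}
The scalar product and the norm of $\HH$ are $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$. The set of proper lower semicontinuous convex functions on
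$\HH$ is $\Gamma_0(\HH)$. For $h\in\Gamma_0(\HH)$ and $\gamma>0$, the
point $p=\prox_{\gamma h}x$ is characterized by
$(x-p)/\gamma\in\partial h(p)$. If $h$ is $q$-strongly convex with $q>0$,
its conjugate $h^*$ has a $1/q$-Lipschitz gradient; see \cite{BC}. The
letters $c$ and $C$ denote positive absolute constants, which may change
from one line to the next.

We need three classical facts from complex analysis. The first two follow
from the Herglotz representation, and the third is Landau's lemma
\cite[\S3.9, Lemma~$\alpha$]{Tit}.
\begin{itemize}
\item[(F1)] If $\phi$ is holomorphic on $|s|<1$, $\re\phi\ge0$, and
$\phi(0)>0$, then $|\phi(s)|\le3\phi(0)$ for $|s|\le1/2$.
\item[(F2)] If $u$ is positive and harmonic on $\re s>0$, then
$t\mapsto u(t)/t$ is nonincreasing on $\left]0,+\infty\right[$.
\item[(F3)] If $\phi$ is holomorphic and $|\phi|<e^{a}|\phi(0)|$ on
$|s|\le1/2$, where $a>1$, then
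$|\phi'(s)/\phi(s)-\sum_j1/(s-s_j)|\le Ca$ for $|s|\le1/8$. The sum runs
over the zeros of $\phi$ in $|s|\le1/4$, with multiplicity.
\end{itemize}

\section{Main results}
\label{sec:main}
We work with the following problem and class of methods.

\begin{problem}
\label{prob:1}
Let $\mu>0$ and $L\ge4\mu$ be known, and let $\rho\ge0$ be unknown. Let
$f\colon\HH\to\RR$ be $\mu$-strongly convex with an $L$-Lipschitz
gradient, and let $h\in\Gamma_0(\HH)$ be $\rho$-strongly convex. Find the
minimizer $x^*$ of $F=f+h$.
\end{problem}

As $\rho$ varies, the number $q$ in \eqref{e:defq} ranges over
$\left[1/\kappa,1\right[$.

\begin{definition}
\label{d:1}
Let $m\ge1$. An \emph{$m$-stationary method} keeps a state
$\xi_k\in\HH^n$ whose first component is the iterate $x_k$. The
components of $\xi_0$ are fixed multiples of $x_0\in\dom h$. Each
iteration evaluates the operators
$\nabla f,\prox_{\gamma_1h},\dots,\prox_{\gamma_mh}$ once each, in any
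fixed order. Each argument is a fixed linear combination of the
components of $\xi_k$ and of the outputs already computed in that
iteration. Each component of $\xi_{k+1}$ is a fixed linear combination of
the components of $\xi_k$ and of the $m+1$ outputs. The integer $n$, the
step-sizes $\gamma_j>0$, and all the real coefficients depend only on
$(L,\mu,m)$.

The \emph{slowdown} of the method is the infimum of the numbers $K\ge1$
such that, for every instance $(\HH,\rho,f,h)$ of Problem~\ref{prob:1}
and every $x_0\in\dom h$,
\begin{equation}
\label{e:rate}
\limsup_{k\to\infty}\|x_k-x^*\|^{2/k}\le1-\frac{\sqrt q}{K}.
\end{equation}
We denote by $K_m(\kappa)$ the infimum of the slowdown over all
$m$-stationary methods.
\end{definition}

By scaling, this infimum depends on $(L,\mu)$ only through $\kappa$. We
first turn \eqref{e:rate} into a statement on two polynomials. Their
degree in $q$ is at most $m$. Their degree in $s$ reflects the memory of
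the method and is arbitrary.

\begin{proposition}
\label{p:poly}
Suppose that an $m$-stationary method satisfies \eqref{e:rate}, for some
$K\ge1$, on all quadratic instances of Problem~\ref{prob:1} with
$\HH=\RR$. Set $\varepsilon=1/(8K)$. Then there are real polynomials
$P_0(s,q)$ and $P_1(s,q)$, of degree at most $m$ in $q$, such that the
following hold for every $q\in\left[1/\kappa,1\right[$:
\begin{enumerate}
\item\label{p:polyi} $(1-t)P_0(s,q)+tP_1(s,q)\ne0$ whenever $t\in[0,1]$
and $\re s>-2\sqrt q$.
\item\label{p:polyii} $P_0(0,q)=qP_1(0,q)$.
\item\label{p:polyiii} $P_0(1/\varepsilon,q)=P_1(1/\varepsilon,q)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $f(x)=\lambda x^2/2-x$ with $\lambda\in[\mu,L]$, $h(x)=\rho x^2/2$,
and $x_0=0$. Then $\xi_0=0$ and $x^*=1/(\lambda+\rho)$. Consider the
generating series, in a variable $w$, of the components of the state, of
the gradient, and of the proximal outputs. Denoting them by $\Xi_i$, $U$,
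and $U_j$, we have
$$\Xi_i-w\ell_i'=0,\qquad U-\lambda\ell=-\frac1{1-w},\qquad
(1+\gamma_j\rho)U_j-\ell_j=0,$$
where $\ell_i'$, $\ell$, and $\ell_j$ are the linear combinations of the
unknowns prescribed by the method. At $w=0$, the matrix of this system is
triangular, with determinant $\prod_j(1+\gamma_j\rho)$. The parameter
$\rho$ appears in $m$ rows, and $\lambda$ appears only in the row with a
nonzero right-hand side. Hence Cramer's rule gives
\begin{equation}
\label{e:transfer}
Y(w):=(1-w)\sum_{k\ge0}x_kw^k=\frac{N(w,\rho)}{A(w,\rho)+\lambda B(w,\rho)},
\end{equation}
where $N$, $A$, and $B$ are real polynomials of degree at most $m$ in
$\rho$, with $B(0,\rho)=0$ and $A(0,\rho)\ne0$ for $\rho\ge0$. Dividing
by their greatest common divisor preserves these properties. We may
therefore assume that $N$, $A$, and $B$ have finitely many common zeros
in $\CC^2$.

We have $Y(w)=x^*+(1-w)\sum_k(x_k-x^*)w^k$. By \eqref{e:rate}, $Y$ is
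holomorphic in the disc $\mathbb D_\rho=\{w:|w|^2(1-\sqrt q/K)<1\}$, and
$Y(1)=x^*$. Since $(A+\lambda B)Y=N$ in this disc, we obtain
\begin{equation}
\label{e:cons}
A(1,\rho)+\lambda B(1,\rho)=(\lambda+\rho)N(1,\rho),
\end{equation}
and every zero of $A+\lambda B$ in $\mathbb D_\rho$ is a zero of $N$.

We claim that there is no such zero. First let $\rho$ be such that
$N(\cdot,\rho)$, $A(\cdot,\rho)$, and $B(\cdot,\rho)$ have no common
zero, and suppose that $A+\lambda B$ vanishes at $w_0\in\mathbb D_\rho$.
Then $B(w_0,\rho)\neq0$. As $\lambda'\to\lambda$ in
$[\mu,L]\setminus\{\lambda\}$, Hurwitz's theorem provides zeros of
$A+\lambda'B$ which tend to $w_0$, and they differ from $w_0$. They are
zeros of $N(\cdot,\rho)$, which must then vanish identically. This
contradicts $Y(1)\ne0$. The finitely many remaining values of $\rho$ are
covered by Hurwitz's theorem, since the radius of $\mathbb D_\rho$ is
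continuous in $\rho$.

Now substitute $w=(1-\varepsilon s)/(1+\varepsilon s)$ and
$\rho=(Lq-\mu)/(1-q)$ in $A+\mu B$ and $A+LB$. Multiplying both by
$(1-q)^m(1+\varepsilon s)^n$ gives polynomials $P_0$ and $P_1$. If
$\re s\ge0$, then $|w|\le1$. If $-2\sqrt q<\re s<0$, then
$$|w|^{-2}=1+\frac{4\varepsilon\re s}{|1-\varepsilon s|^2}
>1-8\varepsilon\sqrt q=1-\frac{\sqrt q}{K}.$$
In both cases $w\in\mathbb D_\rho$, which proves \ref{p:polyi}. Finally,
\ref{p:polyii} follows from \eqref{e:cons}, and \ref{p:polyiii} follows
from $B(0,\rho)=0$.
\end{proof}

The next result is the core of the lower bound. We restrict a normalized
version of $P_0$ to the parabola $q=s^2$. There it behaves like a
polynomial of degree $2m$, whatever the memory, and stability forces it
to be larger at $x$ than at $-x$. This can only happen over a limited
range of scales.

\begin{proposition}
\label{p:core}
Let $m\ge1$, $\kappa\ge4$, and $\varepsilon\in\left]0,1/8\right]$. If
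there are polynomials $P_0$ and $P_1$ with the properties stated in
Proposition~\ref{p:poly}, then
\begin{equation}
\label{e:core}
\frac{\sqrt\kappa}{\log\kappa}\le\left(\frac C\varepsilon\right)^{4m}.
\end{equation}
\end{proposition}
\begin{proof}
For $i\in\{0,1\}$, set $R_i(s,q)=P_i(s,q)/P_1(s,1/4)$. This function is
holomorphic in $s$ for $\re s>-1$, and it is a polynomial of degree at
most $m$ in $q$. Set $\beta=R_1(0,\cdot)$ and
$\Lambda=\max_{[0,1]}|\beta|$. By \ref{p:polyii}, $R_0(0,q)=q\beta(q)$,
so that $\deg\beta\le m-1$. By \ref{p:polyi} and $\beta(1/4)=1$, $\beta$
is positive on $\left[1/\kappa,1\right[$.

\emph{Step 1: bounds which do not depend on the memory.} Let
$q\in\left[1/4,1\right[$ and $\re s>-1$. The polynomial $P_1(s,\cdot)$
has no zero on $[1/4,q]$, so its argument changes by at most $m\pi$ along
this interval. The segment from $P_1(s,q)$ to $P_0(s,q)$ avoids $0$, and
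the argument changes by at most $\pi$ along it. These changes are
continuous in $s$ and vanish for real $s$. Hence $R_i(\cdot,q)$ has a
holomorphic root of order $2m+2$ which has nonnegative real part and is
positive at $0$. By (F1), $|R_i(s,q)|\le9^{m+1}\Lambda$ for $|s|\le1/2$.
Lagrange interpolation in $q$, at $m+1$ equally spaced nodes of
$[1/4,3/4]$, extends this bound to complex $|q|\le1$ at the cost of a
factor $(8m)^m/m!\le(8e)^m$. Thus, for an absolute constant $C_0\ge1$,
\begin{equation}
\label{e:up}
|R_i(s,q)|\le C_0^m\Lambda\quad\text{for }|s|\le1/2\text{ and }|q|\le1.
\end{equation}
Let $\XX$ be the compact set of all $x$ with $\kappa^{-1/2}\le x\le1/8$
such that $|x^2-\zeta|\ge x^2/2$ for every root $\zeta$ of $\beta$. A
root only excludes points with $2|\zeta|/3<x^2<2|\zeta|$, which form a
set of measure less than $1$ for $dx/x$. For $x\in\XX$ and $q\in[0,1]$,
we have $|q-\zeta|\le1+|x^2-\zeta|\le3|x^2-\zeta|/x^2$. Consequently,
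\begin{equation}
\label{e:low}
(\forall x\in\XX)\quad R_1(0,x^2)\ge R_0(0,x^2)\ge(x^2/3)^m\Lambda.
\end{equation}

\emph{Step 2: asymmetry along the parabola.} Fix $x\in\XX$, and let
$(s_{ij})_j$ be the zeros of $R_i(\cdot,x^2)$ in $|s|\le1/4$. By
\ref{p:polyi}, $\re s_{ij}\le-2x$, and $R_i(\cdot,x^2)$ is positive on
$[-x,1/8]$. By \eqref{e:up} and \eqref{e:low}, we may apply (F3) with
$a=Cm\log\kappa$. After integration, we find $M=C_1m\log\kappa\ge8$, with
$C_1$ absolute, such that
\begin{equation}
\label{e:landau}
(\forall t\in[-x,1/8])\quad
\bigg|\log\frac{R_i(t,x^2)}{R_i(0,x^2)}
-\sum_j\log\Big|1-\frac{t}{s_{ij}}\Big|\bigg|\le M|t|.
\end{equation}
The terms of the sum are nonnegative when $t\ge0$. Write $s_j=s_{0j}$,
$a_j=-\re s_j$, and $\Sigma=\sum_ja_j/|s_j|^2$. We claim that
\begin{equation}
\label{e:sumrule}
x(M+\Sigma)\ge\varepsilon^2/2.
\end{equation}
Set $t=2x/\varepsilon$. If $t>1/8$, then $xM\ge\varepsilon/2$ and the
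claim holds. Suppose that $t\le1/8$. By \ref{p:polyi}, the quotient
$P_0(s,x^2)/P_1(s,x^2)$ omits $\left]-\infty,0\right]$ for $\re s>0$. Its
principal square root $\phi$ has positive real part, is real on the
positive axis, and satisfies $\phi(1/\varepsilon)=1$ by \ref{p:polyiii}.
Hence (F2) gives $\phi(t)\ge\varepsilon t=2x$. In view of
\ref{p:polyii}, the quotient $R_0/R_1$ is thus at least four times larger
at $(t,x^2)$ than at $(0,x^2)$. On the other hand, $a_j\ge2x$ implies
$$\log\Big|1-\frac t{s_j}\Big|\le\frac{ta_j+t^2/2}{|s_j|^2}
\le\Big(t+\frac{t^2}{4x}\Big)\frac{a_j}{|s_j|^2}.$$
Using \eqref{e:landau} for both values of $i$, we obtain
$$\log4\le2Mt+\Big(t+\frac{t^2}{4x}\Big)\Sigma
\le\frac{2x}{\varepsilon^2}(M+\Sigma),$$
which proves \eqref{e:sumrule}.

Define $Q(z)=R_0(z,z^2)$. This function is holomorphic for $|z|<1$,
$Q(0)=0$, and $Q(\pm x)>0$. Since $|s_j+x|^2=|s_j-x|^2-4xa_j$ and
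$|s_j-x|\le3|s_j|/2$, we have
$$\log\frac{|s_j-x|}{|s_j+x|}\ge\frac{2xa_j}{|s_j-x|^2}
\ge\frac{8xa_j}{9|s_j|^2}.$$
Therefore, \eqref{e:low}--\eqref{e:sumrule} yield, for every $x\in\XX$,
\begin{equation}
\label{e:asym}
\log\frac{Q(x)}{Q(-x)}\ge\frac49\varepsilon^2-3Mx
\quad\text{and}\quad Q(x)\ge e^{-Mx}(x^2/3)^m\Lambda.
\end{equation}

\emph{Step 3: counting preimages.} Set $x_1=C_2^{-m}/M$, where $C_2\ge4$
is an absolute constant chosen below, and set
$\XX_1=\XX\cap\left]0,x_1\right]$. Assume for the moment that
$\XX_1\neq\varnothing$, and let $\bar x=\max\XX_1$. Define
$\widehat Q(z)=(1+2Mz)Q(z)$. For $x\in\XX_1$ we have $Mx\le1/4$ and
$\log\frac{1+2Mx}{1-2Mx}\ge4Mx$. Hence
\begin{equation}
\label{e:asym2}
(\forall x\in\XX_1)\quad
\log\frac{\widehat Q(x)}{\widehat Q(-x)}\ge\frac49\varepsilon^2+Mx.
\end{equation}
We claim that, for $(c_1,c_2)\in\CC^2\setminus\{0\}$, the function
$J(z)=c_1\widehat Q(z)+c_2\widehat Q(-z)$ has at most $2m+1$ zeros in
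$|z|\le\bar x$. By symmetry and scaling, assume that $c_1=1\ge|c_2|$.
Then $|J|\le4MC_0^m\Lambda$ on $|z|\le1/2$ by \eqref{e:up}, while
\eqref{e:asym} and \eqref{e:asym2} give
$$|J(\bar x)|\ge(1-e^{-M\bar x})\widehat Q(\bar x)
\ge\tfrac14M\,3^{-m}\bar x^{2m+1}\Lambda.$$
If $J$ had $2m+2$ zeros $z_l$ in $|z|\le\bar x$, the maximum principle
for $J(z)/\prod_l(z-z_l)$ on $|z|\le1/2$ would give
$|J(\bar x)|\le(8\bar x)^{2m+2}\,4MC_0^m\Lambda$. It would follow that
$1\le1024\,(192C_0)^m\bar x$, which is false if $C_2$ is large enough.
This proves the claim. Since $J(0)=0$, the odd meromorphic function
$$G(z)=\frac{\widehat Q(z)-\widehat Q(-z)}{\widehat Q(z)+\widehat Q(-z)}$$
takes each complex value at no more than $2m$ points of
$0<|z|\le\bar x$. Moreover, by \eqref{e:asym2}, $G(\XX_1)\subset[b,1]$,
where $b=\varepsilon^2/5\le\tanh(2\varepsilon^2/9)$.

\emph{Step 4: length and area.} Set $\omega(w)=1/|w|$ on the annulus
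$be^{-\pi/2}\le|w|\le e^{\pi/2}$ and $\omega=0$ elsewhere. Every curve
from $[b,1]$ to $[-1,-b]$ has length at least $\pi$ for the metric
$\omega(w)|dw|$. Indeed, either it stays in the annulus and its argument
changes by at least $\pi$, or it contains two arcs of length at least
$\pi/2$ which join its endpoints to the boundary of the annulus. For
$x\in\XX_1$, $G$ maps both halves of the circle $|z|=x$ to such curves.
By the Cauchy--Schwarz inequality,
$$\int_{|z|=x}\omega(G)^2|G'|^2\,|dz|\ge\frac{(2\pi)^2}{2\pi x}
=\frac{2\pi}{x}.$$
We integrate over $\XX_1$ and change variables, using Step~3:
$$\int_{\XX_1}\frac{dx}x\le\frac{2m}{2\pi}\iint_\CC\omega^2
=2m\Big(\pi+\log\frac5{\varepsilon^2}\Big).$$
This inequality also holds if $\XX_1=\varnothing$. By Step~1, its
left-hand side is at least $\log(x_1\sqrt\kappa)-m$. Hence
$\sqrt\kappa\le C_1m(eC_2)^m(5e^\pi/\varepsilon^2)^{2m}\log\kappa$, which
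implies \eqref{e:core}.
\end{proof}

We can now state the lower bound.

\begin{theorem}
\label{t:lower}
There is an absolute constant $c>0$ such that, for every $m\ge1$ and
$\kappa\ge4$, every $m$-stationary method for Problem~\ref{prob:1} has
slowdown at least $c(\kappa/\log^2\kappa)^{1/(8m)}$. This remains true if
\eqref{e:rate} is only required for quadratic functions on $\RR$.
\end{theorem}
\begin{proof}
If \eqref{e:rate} holds with $K\ge1$, Propositions~\ref{p:poly}
and~\ref{p:core} give $\sqrt\kappa/\log\kappa\le(8CK)^{4m}$.
\end{proof}

\begin{remark}
\label{r:classical}
The classical methods lose more, as we see by taking $f(x)=\mu x^2/2$,
$h(x)=\rho x^2/2$, and $x_0=y_0=1$. Let $K$ satisfy \eqref{e:rate}.
\begin{enumerate}
\item For \eqref{e:FBS} with $\gamma\in\left]0,2/L\right[$ and $\rho=0$,
the rate is $(1-\gamma\mu)^2\ge1-4/\kappa$. Hence $K\ge\kappa^{1/2}/4$.
\item For \eqref{e:fista} with $\alpha\in[0,1]$, the rate is the largest
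squared modulus of a root of $\chi(z)=z^2-(1-q)((1+\alpha)z-\alpha)$. It
is at least $\alpha(1-q)$, so that $K\ge\sqrt q/(1-\alpha+q)$. For
VFISTA we have $1-\alpha\le2\kappa^{-1/2}$, and $q=\kappa^{-1/2}$ gives
$K\ge\kappa^{1/4}/3$.
\item For every $\alpha\in[0,1]$ we have $K\ge\kappa^{1/6}/3$. If
$1-\alpha\le2\kappa^{-1/3}$, take $q=\kappa^{-1/3}$ above. Otherwise,
take $q=1/\kappa$ and $t=2q/(1-\alpha)$. Then
$\chi(1-t)\le t^2-(1-\alpha)t+q\le0<\chi(1)$. Thus the rate is at least
$1-2t$, and $K\ge\sqrt q/(2t)\ge\kappa^{1/6}/2$.
\end{enumerate}
\end{remark}

\section{Sharpness of the lower bound}
\label{sec:sharp}
As in \cite{BA}, we first transfer the known modulus $\mu$ to the
non-smooth term. Set
$$\tilde f=\frac1L\Big(f-\frac\mu2\|\cdot\|^2\Big),\qquad
\tilde h=\frac1L\Big(h+\frac\mu2\|\cdot\|^2\Big),\qquad
V=\frac{F-F(x^*)}{L}.$$
Then $\tilde f$ is convex with a $1$-Lipschitz gradient, $\tilde h$ is
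$q$-strongly convex, and $V\ge q\|\cdot-x^*\|^2/2$. No knowledge of
$\rho$ is needed to evaluate
$$\nabla\tilde f=\frac{\nabla f-\mu\Id}{L}\quad\text{and}\quad
\prox_{\gamma\tilde h}\colon x\mapsto
\prox_{\frac{\gamma}{L+\gamma\mu}h}\Big(\frac{Lx}{L+\gamma\mu}\Big).$$
Choose $\theta\ge2$ and $\sigma\in\left]0,1\right]$ such that
\begin{equation}
\label{e:range}
\sigma\theta^{-4m}\le\kappa^{-1/2},
\end{equation}
and set, for $j\ge1$,
$$\tau_j=\theta^{4j+1}/\sigma,\qquad b_j=\sigma\theta^{1-4j},\qquad
\gamma_j=\tau_j/b_j.$$
Starting from $y_0=x_0\in\dom h$, we iterate
\begin{equation}
\label{e:alg}
\begin{cases}
p_k=\prox_{\theta\tilde h}\big(x_k+\theta(y_k-x_k-\nabla\tilde f(y_k))\big)\\
v_k=(p_k-x_k)/\theta\\
x_{k+1}=x_k+v_k\\
s_{k,0}=y_k-x_{k+1}-\nabla\tilde f(y_k)\\
s_{k,j}=\gamma_j^{-1}(\Id-\prox_{\gamma_j\tilde h})
(p_k+\tau_jv_k+\gamma_js_{k,j-1}),\quad 1\le j\le m-1\\
g_k=s_{k,m-1}-s_{k,0}+b_mv_k\\
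y_{k+1}=x_{k+1}+v_k-g_k-e_k.
\end{cases}
\end{equation}
The vector $g_k$ is a friction force, which replaces the term
$(1-\alpha)(x_{k+1}-x_k)$ of \eqref{e:fista}. It is obtained by probing
$\partial\tilde h$ along the direction of motion at geometrically spaced
scales. The vector $e_k$ is zero in Theorem~\ref{t:lyap} and is a memory
term in Theorem~\ref{t:delay}. In both cases \eqref{e:alg} is an
$m$-stationary method.

For the analysis, set $\varepsilon=\sqrt q/(7\theta)$, $d_k=y_k-x_k$,
$W_k=\scal{g_k}{v_k}$, and
\begin{equation}
\label{e:defPsi}
\begin{aligned}
E(x,d)&=V(x)+\tfrac12\|d\|^2,\\
\Psi(x,d)&=(1-\varepsilon)V(x)+\tfrac12\|d\|^2+\varepsilon\scal{d}{x-x^*}.
\end{aligned}
\end{equation}
We write $E_k=E(x_k,d_k)$ and $\Psi_k=\Psi(x_k,d_k)$. These numbers are
finite, because $x_{k+1}$ is a convex combination of $x_k$ and $p_k$.
Since $\varepsilon\le\sqrt q/14$, we have
\begin{equation}
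\label{e:equiv}
\tfrac67E\le\Psi\le\tfrac{15}{14}E.
\end{equation}

\begin{proposition}
\label{p:step}
In the context of Problem~\ref{prob:1}, consider \eqref{e:alg} under
\eqref{e:range}, with an arbitrary sequence $(e_k)_{k\in\NN}$. Then the
following hold for every $k\in\NN$:
\begin{enumerate}
\item\label{p:stepi} $\|g_k\|^2\le\frac{16}{15}b_1W_k\le\frac2{15}W_k$.
In particular, $\|v_k-g_k\|\le\|v_k\|$.
\item\label{p:stepii} If $\sqrt q\le\sigma\theta^{-2}$, then
$W_k\ge3\varepsilon\|v_k\|^2$.
\item\label{p:stepiii} For every $u\in\dom h$ and
$\eta\in[0,1/(2\theta)]$,
$$E(x_{k+1},v_k)+\frac{\eta q}2\|u-p_k\|^2\le
E_k+\eta\big(V(u)-V(x_k)+\scal{d_k-v_k}{x_k-u}\big).$$
\item\label{p:stepiv}
$\Psi(x_{k+1},v_k-g_k)+\varepsilon V(x_{k+1})+\frac12W_k
+\frac{q\theta}2\|v_k\|^2\le\Psi_k+\varepsilon\|v_k\|^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We drop the index $k$, and write $x^+=x_{k+1}$ and $\nu=16/15$. The first
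four lines of \eqref{e:alg} give $s_0\in\partial\tilde h(p)$. Hence
$$D\colon z\mapsto\tilde h(p+z)-\tilde h(p)-\scal{s_0}{z}$$
is $q$-strongly convex, $D(0)=0$, and $D\ge q\|\cdot\|^2/2$. Its
conjugate $\psi=D^*$ is nonnegative, vanishes at $0$, and has a
$1/q$-Lipschitz gradient. The descent lemma then yields, for all $z$ and
$z'$,
\begin{equation}
\label{e:psi}
\|\nabla\psi(z)\|^2\le\frac{2\psi(z)}{q}\quad\text{and}\quad
\sqrt{\psi(z+z')}\le\sqrt{\psi(z)}+\frac{\|z'\|}{\sqrt{2q}}.
\end{equation}
Set $s_m=s_{m-1}+b_mv$, $\Delta_j=s_j-s_{j-1}$, and
$\psi_j=\psi(s_j-s_0)$, so that $g=\sum_{j=1}^m\Delta_j$. For $1\le j<m$,
the proximal point computed at stage $j$ is
$p+\tau_jv-\gamma_j\Delta_j$, and $s_j$ is a subgradient of $\tilde h$ at
that point. Therefore,
\begin{equation}
\label{e:stage}
v=\frac{\nabla\psi(s_j-s_0)}{\tau_j}+\frac{\Delta_j}{b_j}\quad(1\le j<m)
\qquad\text{and}\qquad v=\frac{\Delta_m}{b_m}.
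\end{equation}
We multiply by $\Delta_j$ and sum over $j$. Convexity gives
$\scal{\nabla\psi(s_j-s_0)}{\Delta_j}\ge\psi_j-\psi_{j-1}$, and
$\theta\ge2$ gives $1/\tau_j-1/\tau_{j+1}\ge1/(\nu\tau_j)$. Hence
\begin{equation}
\label{e:master}
W\ge\sum_{j=1}^{m-1}\frac{\psi_j}{\nu\tau_j}
+\sum_{j=1}^m\frac{\|\Delta_j\|^2}{b_j}.
\end{equation}

\ref{p:stepi}: By \eqref{e:master} and the Cauchy--Schwarz inequality,
$\|g\|^2\le W\sum_jb_j\le\nu b_1W$, and $b_1\le1/8$.

\ref{p:stepii}: By \eqref{e:range} and the hypothesis, there is
$j\in\{1,\dots,m\}$ such that
$t=\theta^{4j}\sqrt q/\sigma\in[\theta^{-2},\theta^2]$. By \eqref{e:psi}
and \eqref{e:stage},
$\|v\|\le\tau_j^{-1}\sqrt{2\psi_j/q}+\|\Delta_j\|/b_j$, where the first
term is absent if $j=m$. By \eqref{e:master} and the Cauchy--Schwarz
inequality,
$$\|v\|^2\le\Big(\frac{2\nu}{q\tau_j}+\frac1{b_j}\Big)W
=\frac{2\nu/t+t}{\theta\sqrt q}W
\le\frac{2\nu\theta^2+\theta^{-2}}{\theta\sqrt q}W
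\le\frac{7\theta}{3\sqrt q}W.$$

\ref{p:stepiii}: Set $z=x^+-(1-\eta)x-\eta u=v+\eta(x-u)$. The descent
lemma at $y$ and the convexity of $\tilde f$ give
$$\tilde f(x^+)-(1-\eta)\tilde f(x)-\eta\tilde f(u)
\le\langle\nabla\tilde f(y)\mid z\rangle+\tfrac12\|v-d\|^2.$$
We have $x-p=-\theta v$ and $x^+-p=(1-1/\theta)(x-p)$. Hence, by strong
convexity,
$$D(x^+-p)-(1-\eta)D(x-p)\le-\Big(\frac1\theta-\eta\Big)D(-\theta v)
-\frac{q(\theta-1)}2\|v\|^2\le-\frac{q\theta}2\|v\|^2,$$
where we used $(1/\theta-\eta)\theta^2\ge\theta/2\ge1$. It follows that
$$\tilde h(x^+)-(1-\eta)\tilde h(x)-\eta\tilde h(u)
\le\scal{s_0}{z}-\frac{q\theta}2\|v\|^2-\eta D(u-p).$$
Adding the two inequalities and using $\nabla\tilde f(y)+s_0=d-v$, we
obtain
\begin{multline}
\label{e:basic}
E(x^+,v)+\frac{q\theta}2\|v\|^2+\eta D(u-p)\\
\le E(x,d)+\eta\big(V(u)-V(x)+\scal{d-v}{x-u}\big),
\end{multline}
which implies the assertion.

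\ref{p:stepiv}: Let $j$ be the smallest index in $\{0,\dots,m-1\}$ such
that $\sigma\theta^{-4(j+1)}\le\sqrt q$; it exists by \eqref{e:range}.
Then $\sum_{i>j}b_i\le\nu\theta\sqrt q$. Moreover, either $j=0$ and
$\psi_j=0$, or $\tau_j\le\theta/\sqrt q$. By \eqref{e:psi},
\eqref{e:master}, and the Cauchy--Schwarz inequality,
$$\psi(g)\le\Big(\sqrt{\psi_j}+\sum_{i>j}\frac{\|\Delta_i\|}{\sqrt{2q}}\Big)^2
\le\Big(\frac{\nu\theta}{\sqrt q}+\frac{\nu\theta}{2\sqrt q}\Big)W
=\frac{8W}{35\varepsilon}.$$
Since $x^*-x^+=x^*-p+(\theta-1)v$ and $\varepsilon\theta\le1/7$, the
Fenchel--Young inequality gives
$$\varepsilon\scal{g}{x^*-x^+}\le\varepsilon D(x^*-p)
+\Big(\frac8{35}+\frac17\Big)W.$$
We insert this bound and \ref{p:stepi} in the identity
\begin{multline*}
\Psi(x^+,v-g)+\varepsilon V(x^+)=E(x^+,v)+\varepsilon\scal{v}{x-x^*}
+\varepsilon\|v\|^2\\
-W+\tfrac12\|g\|^2+\varepsilon\scal{g}{x^*-x^+}.
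\end{multline*}
Since $1-\frac1{15}-\frac8{35}-\frac17\ge\frac12$, the result follows
from \eqref{e:basic} with $u=x^*$ and $\eta=\varepsilon$.
\end{proof}

Our first upper bound has explicit constants. As in \cite{BA}, the state
is the pair $(x_k,y_k)$ and the Lyapunov function is autonomous. This
function depends on $\rho$, but the algorithm does not.

\begin{theorem}
\label{t:lyap}
In the context of Problem~\ref{prob:1}, let $m\ge1$ and consider
\eqref{e:alg} with $e_k\equiv0$, $\sigma=1$, and
$\theta=\max\{2,\kappa^{1/(8m)}\}$. Then, for every $k\in\NN$,
\begin{equation}
\label{e:lyap}
\frac{3q}{7}\|x_{k+1}-x^*\|^2\le\Psi_{k+1}\le
\bigg(1-\frac1{8\theta}\sqrt{\frac{\mu+\rho}{L+\rho}}\bigg)\Psi_k.
\end{equation}
In particular, $K_m(\kappa)\le8\max\{2,\kappa^{1/(8m)}\}$.
\end{theorem}
\begin{proof}
Condition \eqref{e:range} holds, and the first inequality follows from
\eqref{e:equiv}. If $\sqrt q\ge\theta^{-2}$, then
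$q\theta\ge3\varepsilon$. Otherwise
Proposition~\ref{p:step}\ref{p:stepii} applies. In both cases,
$W_k+q\theta\|v_k\|^2\ge3\varepsilon\|v_k\|^2$. Since $d_{k+1}=v_k-g_k$,
Proposition~\ref{p:step}\ref{p:stepi} and \ref{p:stepiv} give
$\Psi_{k+1}+\varepsilon E_{k+1}\le\Psi_k$. By \eqref{e:equiv} and
$\varepsilon\le1/14$, we conclude that
$\Psi_{k+1}\le(1+14\varepsilon/15)^{-1}\Psi_k\le(1-7\varepsilon/8)\Psi_k$.
\end{proof}

Theorems~\ref{t:lower} and~\ref{t:lyap} differ by a factor of order
$(\log\kappa)^{1/(4m)}$. We close this gap by using a long memory. The
additional force pulls the velocity towards its average over the last $T$
iterations. It supplies friction when $q$ is small, and it is only a
small perturbation when $q$ is large.

\begin{theorem}
\label{t:delay}
In the context of Problem~\ref{prob:1}, let $m\ge1$ and set
$$\theta_0=2\cdot10^6,\qquad
\theta=\theta_0\Big(\frac{\kappa}{\log^2\kappa}\Big)^{\frac1{8m}},\qquad
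T=\lceil\theta\log\theta\rceil,\qquad\sigma=\frac\theta T.$$
Consider \eqref{e:alg} with $x_k=x_0$ for $k<0$ and
\begin{equation}
\label{e:defe}
e_k=\frac{v_k-\bar v_k}{T},\quad\text{where}\quad
\bar v_k=\frac{x_k-x_{k-T}}T.
\end{equation}
Then the slowdown of this method is at most $C\theta$, where $C$ is an
absolute constant.
\end{theorem}
\begin{proof}
Since $\kappa\ge\log^2\kappa$, we have $T\ge\theta\ge\theta_0$. From
$\log\kappa\le2\kappa^{1/4}$ we get $\theta^{8m}\ge\sqrt\kappa$, that is,
$\log\theta\ge(\log\kappa)/(16m)$. Therefore
$\theta^{4m}/\sigma\ge\theta^{4m}\log\theta\ge
\theta_0^{4m}\sqrt\kappa/(16m)\ge\sqrt\kappa$, and \eqref{e:range} holds.
With $v_k=0$ for $k<0$, we have $\bar v_k=T^{-1}\sum_{i=1}^Tv_{k-i}$. We
shall use Proposition~\ref{p:step}\ref{p:stepiii} with $\eta=0$, namely
\begin{equation}
\label{e:eta0}
V(x_{k+1})+\tfrac12\|v_k\|^2\le E_k,
\end{equation}
and the following identity, which comes from $d_{k+1}=v_k-g_k-e_k$:
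\begin{equation}
\label{e:pert}
\Psi_{k+1}-\Psi(x_{k+1},v_k-g_k)=\tfrac12\|e_k\|^2-\scal{e_k}{v_k-g_k}
-\varepsilon\scal{e_k}{x_{k+1}-x^*}.
\end{equation}
It suffices to prove that $\limsup_kE_k^{1/k}\le1-c\varepsilon$.

\emph{Case 1: $\sqrt q>\sigma$.} Here $\varepsilon>1/(7T)$,
$q\theta\ge\theta/(4\log^2\theta)\ge4$, and $\varepsilon\le q$. By
Young's inequality, the right-hand side of \eqref{e:pert} is at most
$\frac12\|v_k\|^2+\frac\varepsilon2V(x_{k+1})+2\|e_k\|^2$. Since
$\frac12\|d_{k+1}\|^2\le\|v_k\|^2+\|e_k\|^2$,
Proposition~\ref{p:step}\ref{p:stepiv} yields
$$\Psi_{k+1}+\frac\varepsilon2E_{k+1}\le\Psi_k+3\|e_k\|^2.$$
Moreover, $\|e_k\|^2\le4T^{-2}\max_{0\le i\le T}\|v_{k-i}\|^2$. By
\eqref{e:equiv} and \eqref{e:eta0}, we obtain, for $k\ge T$,
$$\Big(1+\frac\varepsilon3\Big)\Psi_{k+1}\le\Psi_k
+\frac{28}{T^2}\max_{0\le i\le T}\Psi_{k-i}.$$
Set $r=(1+\varepsilon/6)^{-1}$. Since $\varepsilon T\le\log\theta$, we
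have $r^{-T}\le\sqrt T$. Since $\sqrt T\ge28\cdot49$, it follows that
$$1+\frac{28}{T^2}r^{-T}\le1+\frac1{49T}\le1+\frac\varepsilon7
\le\Big(1+\frac\varepsilon3\Big)r.$$
By induction, $\Psi_k\le r^k\max_{0\le i\le T}r^{-i}\Psi_i$ for every
$k$, which settles this case.

\emph{Case 2: $\sqrt q\le\sigma$.} Here $\varepsilon T\le1$. Define
$$S_k=\frac1{2T^2}\sum_{i=1}^T\sum_{l=1}^i\|v_{k-l}\|^2,\qquad
Z_k=\frac1{T^2}\sum_{i=1}^T\|v_k-v_{k-i}\|^2,\qquad\EE_k=E_k+S_k.$$
Expanding the squares and using the convexity of $\|\cdot\|^2$, we find
\begin{equation}
\label{e:passive}
\scal{e_k}{v_k}=S_{k+1}-S_k+\frac{Z_k}2,\qquad
\max\{\|v_k-\bar v_k\|^2,\|v_k-\bar v_{k+1}\|^2\}\le TZ_k.
\end{equation}
Since $Tb_1=\theta^{-2}$, we deduce from \eqref{e:passive} and
Proposition~\ref{p:step}\ref{p:stepi} that
\begin{equation}
\label{e:forces}
T\|e_k\|^2\le Z_k\quad\text{and}\quad T\|g_k\|^2\le W_k.
\end{equation}
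Expanding $\|v_k-g_k-e_k\|^2$ now gives
\begin{equation}
\label{e:kin}
\tfrac12\|d_{k+1}\|^2+S_{k+1}+\tfrac12W_k+\tfrac14Z_k
\le\tfrac12\|v_k\|^2+S_k.
\end{equation}
Together with \eqref{e:eta0}, this yields
\begin{equation}
\label{e:energy}
\EE_{k+1}+\tfrac12W_k+\tfrac14Z_k\le\EE_k.
\end{equation}

Fix $n\ge T$. We call a real sequence $(a_k)_{k\ge n}$ \emph{controlled}
if $\sum_{k=n}^Na_k\le C\EE_{n-T}$ for every $N\ge n$, with an absolute
constant $C$. Our aim is to show that $\varepsilon\EE_{k+1}$ is
controlled. For $k\ge n-T$, the numbers $V(x_k)$, $q\|x_k-x^*\|^2$,
$\|d_k\|^2$, $\|v_k\|^2$, $S_k$, and $\Psi_k$ all belong to
$[0,2\EE_{n-T}]$. We shall use repeatedly that, if
$|c_k|\le C\EE_{n-T}$ for all the indices involved, then the telescoping
sequences $\pm(c_{k+1}-c_k)$ and $\pm(c_k-c_{k-T})/T$ are controlled.

By \eqref{e:energy}, $W_k$ and $Z_k$ are controlled. So is
$\|v_k-v_{k-T}\|^2/T$. Indeed, averaging the inequality
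$\|v_k-v_{k-T}\|^2\le2\|v_k-v_{k-i}\|^2+2\|v_{k-i}-v_{k-T}\|^2$ over
$i\in\{1,\dots,T\}$ and summing over $k$ gives
$$\frac1T\sum_{k\ge n}\|v_k-v_{k-T}\|^2\le4\sum_{k\ge n-T}Z_k
\le16\EE_{n-T}.$$

Next we show that $\varepsilon\|v_k\|^2$ is controlled. If
$\sqrt q\le\sigma\theta^{-2}$, this follows from
Proposition~\ref{p:step}\ref{p:stepii}. Otherwise $\varepsilon\le qT$,
and we apply Proposition~\ref{p:step}\ref{p:stepiii} with $u=x_{k-T}$ and
$\eta=1/(2T)$. We have $p_k-u=T(\bar v_k+\sigma v_k)$, and
$E_k-E(x_{k+1},v_k)\le\EE_k-\EE_{k+1}$ by \eqref{e:kin}. Hence
\begin{equation}
\label{e:virial}
\frac{qT}4\|\bar v_k+\sigma v_k\|^2\le\EE_k-\EE_{k+1}
+\frac{V(x_{k-T})-V(x_k)}{2T}+\frac12\scal{d_k-v_k}{\bar v_k}.
\end{equation}
The two differences on the right-hand side telescope. For the last term,
we use $\bar v_{k+1}-\bar v_k=(v_k-v_{k-T})/T$ to write
\begin{align*}
\scal{d_k-v_k}{\bar v_k}
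&=\scal{d_k}{\bar v_k}-\scal{d_{k+1}}{\bar v_{k+1}}\\
&\quad+\frac{\|v_k\|^2-\|v_{k-T}\|^2+\|v_k-v_{k-T}\|^2}{2T}\\
&\quad-W_k-\scal{e_k}{v_k}+\scal{g_k+e_k}{v_k-\bar v_{k+1}}.
\end{align*}
The first two lines are controlled. By \eqref{e:passive} and
\eqref{e:forces}, the third is at most $S_k-S_{k+1}+C(W_k+Z_k)$, so it is
controlled as well. Thus the left-hand side of \eqref{e:virial} is
controlled. Since $(1+\sigma)v_k=(\bar v_k+\sigma v_k)+(v_k-\bar v_k)$,
we have
$\varepsilon\|v_k\|^2\le2qT\|\bar v_k+\sigma v_k\|^2+2Z_k$, which proves
the claim. It follows that $\varepsilon S_k$ is also controlled, because
$S_k\le(2T)^{-1}\sum_{l=1}^T\|v_{k-l}\|^2$ and $\varepsilon T\le1$.

Finally, we show that $\varepsilon V(x_{k+1})$ is controlled. By
Proposition~\ref{p:step}\ref{p:stepiv}, it suffices to control the
right-hand side of \eqref{e:pert}. Its first two terms add up to at most
$S_k-S_{k+1}+W_k+Z_k$. For the third, set
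$w_k=T^{-2}\sum_{i=1}^T\sum_{l=1}^iv_{k-l}$. Then $e_k=w_{k+1}-w_k$ and
$\|w_k\|^2\le2S_k$, so that
$$-\varepsilon\scal{e_k}{x_{k+1}-x^*}\le c_k-c_{k+1}+\varepsilon S_k
+\frac\varepsilon2\|v_k\|^2,\quad\text{where}\quad
c_k=\varepsilon\scal{w_k}{x_k-x^*}.$$
Since $\varepsilon\le\sqrt q$, we have $|c_k|\le\EE_k$, and this term is
controlled too.

By \eqref{e:kin}, $\EE_{k+1}\le V(x_{k+1})+\frac12\|v_k\|^2+S_k$. Hence
$\varepsilon\EE_{k+1}$ is controlled. As $(\EE_k)_{k\in\NN}$ is
nonincreasing, we obtain $\varepsilon N\EE_{n+N}\le C\EE_{n-T}$ for all
$n\ge T$ and $N\ge1$. Therefore $\EE_k$ is halved every
$T+\lceil2C/\varepsilon\rceil\le(2C+2)/\varepsilon$ iterations, which
settles the second case.
\end{proof}

\begin{corollary}
\label{c:main}
The bounds \eqref{e:main} hold for every $m\ge1$ and $\kappa\ge4$.
Moreover, a slowdown of at most $16$ is attained with
$m=\lceil\log_{256}\kappa\rceil$, while a slowdown of at most $K$
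requires $m\ge\log(\kappa/\log^2\kappa)/(8\log(CK))$, where $C>1$ is an
absolute constant.
\end{corollary}
\begin{proof}
Theorems~\ref{t:lower} and~\ref{t:delay} give \eqref{e:main}. The other
two assertions follow from Theorem~\ref{t:lyap} and
Theorem~\ref{t:lower}, respectively.
\end{proof}

\begin{remark}
We have not optimized the constants. Those of Theorem~\ref{t:delay} are
large, and its purpose is to show that the logarithm in
Theorem~\ref{t:lower} cannot be removed. Theorem~\ref{t:lyap} gives a
slowdown of at most $16$ with four proximal evaluations per iteration
whenever $4\le\kappa\le4\cdot10^9$.
\end{remark}

\section{Loss of invariance under transfers of strong convexity}
\label{sec:transfer}
For the methods of \cite{BA}, it is irrelevant whether a known modulus
belongs to $f$ or to $h$. We now show that the location of an unknown
modulus does matter. If it belongs to $f$, no number of proximal
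evaluations reduces the exponent below $1/8$.

\begin{corollary}
\label{c:transfer}
Let $\kappa=L/\mu\ge4$, $m\ge1$, and $K\ge1$. Suppose that an
$m$-stationary method satisfies \eqref{e:rate} for every
$q\in\left[1/\kappa,1\right[$, whenever $h=0$ and $f\colon\RR\to\RR$ is
$qL$-strongly convex with an $L$-Lipschitz gradient. Then
$K\ge c(\kappa/\log^2\kappa)^{1/8}$, where $c>0$ is an absolute constant.
\end{corollary}
\begin{proof}
Take $\rho=0$ in \eqref{e:transfer} and remove the common factors of the
polynomials $N$, $A$, and $B$, which now depend only on $w$. We have
$B(0)=0$ and $A(1)+\lambda B(1)=\lambda N(1)$. Fix $q$. The proof of
Proposition~\ref{p:poly}, with $[qL,L]$ in place of $[\mu,L]$, shows that
$A+\lambda B$ has no zero in the disc $|w|^2(1-\sqrt q/K)<1$ for
$\lambda\in[qL,L]$. Substitute $w=(1-\varepsilon s)/(1+\varepsilon s)$,
with $\varepsilon=1/(8K)$, in $A+qLB$ and $A+LB$, and multiply by
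$(1+\varepsilon s)^n$. The resulting polynomials have the three
properties in Proposition~\ref{p:poly}, and their degree in $q$ is at
most one. The conclusion follows from Proposition~\ref{p:core} with
$m=1$.
\end{proof}

For instance, with two proximal evaluations per iteration, an unknown
modulus in $h$ costs a factor of order $(\kappa/\log^2\kappa)^{1/16}$,
while an unknown modulus in $f$ costs at least a constant times the
square of this factor.

\section{An academic example}
\label{sec:ex}
We end with a problem in which $h$ is explicit and is not strongly
convex, but has an effective modulus which depends on the solution. The
algorithm of Theorem~\ref{t:lyap} exploits this modulus without
estimating it.

\begin{proposition}
\label{p:ball}
In the context of Problem~\ref{prob:1}, let $h$ be the indicator function
of the closed ball with center $0$ and radius $a>0$. Suppose that
$\rho^*=\|\nabla f(x^*)\|/a>0$. Then the algorithm of
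Theorem~\ref{t:lyap} satisfies
$$\limsup_{k\to\infty}\|x_k-x^*\|^{2/k}\le
1-\frac1{8\theta}\sqrt{\frac{\mu+\rho^*}{L+\rho^*}}.$$
\end{proposition}
\begin{proof}
The optimality condition gives $\|x^*\|=a$ and $\nabla f(x^*)=-\rho^*x^*$.
Hence $s^*:=-\nabla\tilde f(x^*)=(\mu+\rho^*)x^*/L$ belongs to
$\partial\tilde h(x^*)$. By Theorem~\ref{t:lyap} with $\rho=0$, both
$x_k$ and $y_k$ converge to $x^*$. Thus $v_k\to0$, $p_k\to x^*$, and, by
induction on $j$, $s_{k,j}\to s^*$. It follows that the argument of each
operator $\prox_{\gamma\tilde h}$ in \eqref{e:alg} converges to
$x^*+\gamma s^*$, whose norm is $a(1+\gamma(\mu+\rho^*)/L)$.

Let $\rho\in\left[0,\rho^*\right[$ and replace $h$ by
$h+\rho\|\cdot\|^2/2$. The minimizer is still $x^*$, and
$\prox_{\gamma\tilde h}u$ becomes the projection of
$u/(1+\gamma(\mu+\rho)/L)$ onto the ball. For $u$ near $x^*+\gamma s^*$,
this projection equals $au/\|u\|$, as it does for $\rho=0$. Hence, from
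some index on, the iterates also satisfy \eqref{e:alg} for the modified
problem, whose non-smooth term is $\rho$-strongly convex. The proof of
\eqref{e:lyap} involves a single iteration, so that \eqref{e:lyap} holds
with this value of $\rho$ for all large $k$. We conclude by letting
$\rho\uparrow\rho^*$.
\end{proof}

\end{document}
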